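\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs,microtype}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
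\DeclareMathOperator{\dom}{dom}

\title{The Last Iterate in Regularized Least Squares:\\
A Barrier for Proximal SGD and a Fast Rate for Dual Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic least squares with a convex regularizer, without strong convexity or bounded
variance. The last iterate of proximal SGD is known to converge at the rate
$\widetilde O(1/\sqrt T)$, while $\widetilde O(1/T)$ is possible when there is no regularizer. We show
that the algorithm is responsible for this gap. For each sample budget $T$, we give a Lasso problem
with two data points and three features on which proximal SGD has error $\Omega(1/\sqrt T)$ with high
probability. This holds for all adaptive step sizes up to $1/L$, where $L$ bounds the smoothness of
the components, for all batch sizes, and for every average of the iterates. It also holds for the
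stochastic proximal point method with arbitrary step sizes. In contrast, we prove that the last
iterate of regularized dual averaging, with geometric step sizes tuned to $T$, has expected objective
gap $\widetilde O(d/T)$ for every closed convex regularizer. Here $d$ is an effective dimension, and no
condition number appears. This requires features that are bounded or have bounded kurtosis, and a
second-moment condition on the residual at the solution. The proof uses a new saddle-point potential
that applies to general step size schedules.
\end{abstract}

\section{Introduction}

The Lasso, nonnegative least squares, low-rank matrix sensing and the network Lasso all combine a
quadratic loss with a convex regularizer. They have the form
\begin{equation}\label{eq:problem}
  \min_{\vx\in\R^n}\ h(\vx):=f(\vx)+g(\vx),\qquad
  f(\vx)=\E[f_i(\vx)],\qquad f_i(\vx)=\tfrac12(\ip{\va_i}{\vx}-b_i)^2 .
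\end{equation}
When such a problem is solved from a stream of samples, one wants to return the last iterate. It is
the output of a proximal operator, and averaging tends to destroy the sparsity or low rank that this
operator creates.

The usual algorithm is proximal SGD \citep{duchi2009},
\begin{equation}\label{eq:spgd}
  \vx_{t+1}=\prox_{\tau_tg}\bigl(\vx_t-\tau_t\nabla f_{i_t}(\vx_t)\bigr), \tag{SPGD}
\end{equation}
where the indices $i_t$ are i.i.d. Its implicit version is the stochastic proximal point method
\begin{equation}\label{eq:spp}
  \vx_{t+1}=\prox_{\tau_t(f_{i_t}+g)}(\vx_t). \tag{SPP}
\end{equation}
The gradient variance in \eqref{eq:problem} grows with $\vx$, which puts the problem outside the
classical theory. \citet{vaidyan2026} removed this obstacle. With the Lasso as their leading example,
they proved that the last iterate of \eqref{eq:spgd} has expected gap $\widetilde O(1/\sqrt T)$ when
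the components are convex and smooth and the variance at a solution is finite.

That rate is nearly optimal for general smooth losses. Least squares is easier: for $g=0$, SGD attains
$O(1/T)$ with averaging \citep{bach2013} and $\widetilde O(1/T)$ at the last iterate
\citep{ge2019,wu2022}, however ill-conditioned the problem is. This raises two questions. Can a better
choice of step sizes give \eqref{eq:spgd} the fast rate on the Lasso? If not, does an equally simple
method have a fast last iterate for every regularizer?

We answer the first question negatively and the second positively. The method is regularized dual
averaging \citep{nesterov2009,xiao2010}. Starting from $\vy_0=\vx_0$ and $S_0=0$, it iterates
\begin{equation}\label{eq:rda}
  \vy_{t+1}=\vy_t-\tau_t\nabla f_{i_t}(\vx_t),\qquad S_{t+1}=S_t+\tau_t,\qquad
  \vx_{t+1}=\prox_{S_{t+1}g}(\vy_{t+1}). \tag{RDA}
\end{equation}
Like \eqref{eq:spgd}, it uses one sample and one proximal operator per step, and it is SGD when $g=0$.

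\textbf{A small example. } For a small $\eps>0$, put $c=1-\eps+\eps^2/2$ and consider the Lasso
\begin{equation}\label{eq:hard}
  \min_{\vx\in\R^3}\ \tfrac14(x_1+\eps x_2-2)^2+\tfrac14(cx_2+x_3-2-c)^2+\|\vx\|_1 .
\end{equation}
It has two data points and the solution $(0,1,0)$. Our results show that, from the origin,
\eqref{eq:spgd} with any step sizes up to $1/2$ needs $\Omega(\eps^{-4})$ samples to bring the gap below
$\eps^2/80$. The last iterate of \eqref{eq:rda} needs only $\widetilde O(\eps^{-2})$.

The paper makes three contributions.
\begin{itemize}
\item We prove an $\Omega(1/\sqrt T)$ lower bound on \eqref{eq:hard}, with $\eps\asymp T^{-1/4}$
  (Theorem~\ref{thm:lower}). It covers \eqref{eq:spgd} with step sizes up to $1/L$ and any batch sizes,
  and \eqref{eq:spp} with any step sizes. These parameters may be chosen adaptively, with full
  knowledge of the problem. Thus the dependence on $T$ in the bound of \citet{vaidyan2026} is tight,
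  up to its logarithm, already for the three-dimensional Lasso.
\item We bound the last iterate of \eqref{eq:rda} for every convex quadratic $f$ with Hessian $H$,
  every closed convex $g$, and every deterministic schedule with $\tau_t\le1/(2\|H\|)$
  (Theorem~\ref{thm:master}). The noise of step $t$ is damped by $(I+r_tH)^{-1}$, where $r_t$ is the
  sum of the remaining step sizes.
\item For features that are bounded or have bounded kurtosis, we deduce a last-iterate rate
  $\widetilde O(d/T)$ with a noise condition only at the solution (Theorem~\ref{thm:fast}). It yields
  dimension-free rates under eigenvalue decay, and a finite-time sparsity guarantee for the Lasso
  (Corollaries~\ref{cor:rates} and~\ref{cor:sparse}).
\end{itemize}

\paragraph{A note on presentation.} Sections~\ref{sec:spgd} and~\ref{sec:rda} can be read
independently. Each states its results and then the lemmas behind them. Complete proofs are in the
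appendices. Numerical constants are explicit, but we have not optimized them.

\section{Problem setting and main assumptions}\label{sec:setting}

\begin{assumption}[Standing assumptions]\label{as:standing}
The function $f$ is a convex quadratic with Hessian $H\ne0$. The function
$g\colon\R^n\to\R\cup\{+\infty\}$ is proper, closed and convex. The sum $h=f+g$ has a minimizer $\vx^*$.
The initial point $\vx_0$ is deterministic, and we write $h^*=h(\vx^*)$ and $D_*=\|\vx_0-\vx^*\|$.
\end{assumption}

\begin{assumption}[Least squares]\label{as:ls}
The function $f$ is given by \eqref{eq:problem}, so that $H=\E[\va_i\va_i^\top]$. The samples are
i.i.d., and for some $\sigma\ge0$,
\[
  \E\bigl[(\ip{\va_i}{\vx^*}-b_i)^2\,\va_i\va_i^\top\bigr]\preceq\sigma^2H .
\]
\end{assumption}

This is the noise condition of \citet{bach2013}, imposed at the regularized solution. It does not
require a correct linear model. For example, if $\|\va_i\|^2\le L$ and $|b_i|\le\bar b$, it holds with
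$\sigma=\bar b+\sqrt L\|\vx^*\|$. The number of data points may be infinite.

\paragraph{Notation.} Norms are Euclidean for vectors and spectral for matrices, and
$\|\vx\|_A^2=\ip{\vx}{A\vx}$. Scalars $x_j$ are coordinates of $\vx$. We write $\E_t$ for expectation
given everything that happened before the samples of step $t$ are drawn. We use the convention
$0\cdot g=0$. Since $-\nabla f(\vx^*)\in\partial g(\vx^*)$, we have
\begin{equation}\label{eq:growth}
  h(\vx)-h^*\ge\tfrac12\|\vx-\vx^*\|_H^2,\qquad
  \vx^*=\prox_{\gamma g}\bigl(\vx^*-\gamma\nabla f(\vx^*)\bigr)\quad\text{for all }\gamma\ge0 .
\end{equation}

\subsection{How the proximal operator moves noise}

Fast rates for least squares come from an alignment between noise and curvature. By
Assumption~\ref{as:ls}, there is little gradient noise in directions where $f$ is nearly flat. When
$g=0$, SGD can therefore cross the flat directions with large steps. The price is a fluctuation in the
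steep directions, which later small steps remove quickly.

A proximal step can destroy this alignment. If a coordinate fluctuates near zero, soft thresholding
clips the fluctuation on one side, and \eqref{eq:spgd} forgets the clipped amount. These one-sided
corrections add up to a drift, which can oppose progress along a flat direction. Large steps then
move the wrong way, and small steps move too slowly.

In \eqref{eq:rda} nothing is clipped from the state $\vy_t$. It changes only by stochastic gradients,
so its noise stays aligned with $H$. The difficulty is to transfer this property to $h(\vx_T)$, since
$\vx_T$ is a nonlinear function of $\vy_T$ and $g$ need not be Lipschitz or finite.

\subsection{Related Work}

Table~\ref{tab:comparison} lists the closest results that do not involve a condition number.

\begin{table}[t]
\centering\small
\begin{tabular}{lcccc}
\toprule
 & \textbf{Method} & \textbf{Regularizer} & \textbf{Output} & \textbf{Rate in $T$}\\
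\midrule
\citet{bach2013} & SGD & none & average & $O(1/T)$\\
\citet{ge2019,wu2022} & SGD & none & last & $\widetilde O(1/T)$\\
\citet{flammarion2017} & RDA & convex & average & $O(1/T)$\\
\citet{vaidyan2026} & SPGD & convex & last & $\widetilde O(1/\sqrt T)$\\
Section~\ref{sec:spgd} & SPGD, SPP & $\ell_1$ & last or any average & $\Omega(1/\sqrt T)$\\
Section~\ref{sec:rda} & RDA & convex & last & $\widetilde O(1/T)$\\
\bottomrule
\end{tabular}
\caption{Rates for stochastic least squares without strong convexity. Moment assumptions and error
measures vary between the cited works.}
\label{tab:comparison}
\end{table}

\subsubsection{Proximal SGD}

Last-iterate bounds for composite problems were proved by \citet{liu2024} under bounded variance.
\citet{attia2025} and \citet{garrigos2025} removed this assumption for $g=0$, and \citet{vaidyan2026}
did so for general $g$. These analyses use the moving comparison point of \citet{zamani2023}.
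\citet{condat2026} found the exact worst case of \eqref{eq:spgd} under bounded variance, for a broad
class of predetermined schedules. Their potential is a Moreau envelope whose parameter is proportional
to the remaining step size sum, an idea that they trace to Grimmer and Shen. Our potential builds on
both the moving comparison point and this envelope.

The known worst cases do not settle the rate for \eqref{eq:problem}. The instance of
\citet{condat2026} uses Huber functions in dimension $T+1$. Information-theoretic bounds of order
$1/\sqrt T$ \citep{nemirovski1983} cannot hold here in a fixed dimension, because $\widetilde O(1/T)$
is achievable. Theorem~\ref{thm:lower} has to use the form of the update.

\subsubsection{Dual averaging}

The closest earlier work is that of \citet{flammarion2017}. They proved an $O(1/T)$ rate for the
averaged iterate of constant-step dual averaging on composite least squares, also in non-Euclidean
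geometries. Measuring $\vy_t$ in the metric of $H^{-1}$ is their idea, and Lemma~\ref{lem:dual} is a
regularized version of their estimate. Our bound is for the objective gap of the last iterate, and it
depends on an effective dimension. Geometric step size decay for least squares was analyzed, for
$g=0$, by \citet{ge2019} and \citet{wu2022}, whose proofs rely on the linearity of the iteration.

Dual averaging is also known to identify active constraints under nondegeneracy and local growth
conditions, while proximal SGD can fail to do so \citep{lee2012,poon2018,duchi2021}. To our knowledge,
the results below are the first to separate the two methods polynomially in objective value on the
Lasso, against all step size rules with $\tau_t\le1/L$.

\section{Proximal SGD}\label{sec:spgd}

\subsection{Statement of the result}

Problem \eqref{eq:hard} is \eqref{eq:problem} with $g=\|\cdot\|_1$, with $i$ uniform on $\{1,2\}$, and with
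\[
  \va_1=(1,\eps,0),\quad b_1=2,\qquad \va_2=(0,c,1),\quad b_2=2+c .
\]
Each $f_i$ is $L$-smooth with $L=2$. For $\vx_0=\mathbf 0$, Assumptions~\ref{as:standing}
and~\ref{as:ls} hold with $\vx^*=(0,1,0)$, $D_*=1$ and $\sigma=2$; see Appendix~\ref{app:gap}.

We consider runs that start at $\vx_0=\mathbf 0$ and in which each step is one of the following:
\begin{enumerate}
\item[(a)] a step of \eqref{eq:spgd} with $0\le\tau_t\le1/2$, where the gradient is averaged over
  $m_t\ge1$ fresh i.i.d.\ samples;
\item[(b)] a step of \eqref{eq:spp} with any $\tau_t\ge0$ and $m_t=1$ fresh sample.
\end{enumerate}
The type of step, $\tau_t$ and $m_t$ may depend in any measurable way on the problem and on the
earlier steps. A run has \emph{budget} $T$ if $\sum_tm_t\le T$.

\begin{theorem}[Lower bound on the Lasso]\label{thm:lower}
Let $T\ge1$ and $\eps=10^{-3}T^{-1/4}$. For every run with budget $T$ on \eqref{eq:hard}, the following
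holds with probability at least $1-\exp(-T^{1/4})$: every point $\vx$ in the convex hull of the
iterates satisfies
\[
  h(\vx)-h^*\ \ge\ \frac{\eps^2}{80}\ \ge\ \frac{10^{-8}}{\sqrt T}.
\]
\end{theorem}

The conclusion includes the last iterate, the best iterate and all weighted averages. The instance
depends on $T$, while $n$, $L$, $D_*$ and $\sigma$ do not. The theorem therefore concerns guarantees
that are uniform over bounded data. It does not exclude faster rates whose constants depend on
conditioning.

\subsection{Proof setup}

Throughout this section and Appendix~\ref{app:lower}, $0<\eps\le10^{-3}$. We measure progress by
$x_2-cx_3$, which is $0$ at the start and $1$ at the solution.

\begin{lemma}[Progress is necessary]\label{lem:gap}
For every $\vx\ge0$, we have $h(\vx)-h^*\ge\frac{\eps^2}{20}(1-x_2+cx_3)^2$.
\end{lemma}

Informally, a step of size $\tau$ gains at most $\tau\eps^2/2$ in progress on average, and loses an
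amount of order $\tau\eps x_1$. Sampling noise keeps $x_1$ well above $\eps$ unless
$\tau\lesssim\eps^2$. The net gain is thus $O(\eps^4)$ per sample. To turn this into a bound for each
single step, we charge the run for noise as soon as it is injected. Define
\[
  \chi(w)=\frac1{16}\int_0^w\min\{\max\{z,0\},8\eps\}\,dz,\qquad F(w)=\eps w-\chi(w),\qquad
  U(\vx)=x_2-cx_3-\chi(x_1).
\]
The function $\chi$ is convex and vanishes on $(-\infty,0]$. Moreover, $0\le\chi'\le\eps/2$, and
$\chi''=1/16$ on $(0,8\eps)$. In particular, $\eps/2\le F'\le\eps$.

\subsubsection{One-iteration analysis}

Consider a step from $\vx$ to $\vx^+$ with parameters $\tau$ and $m$. Let $(1+\zeta)/2$ be the fraction
of its samples that have $i=1$. Then $\zeta$ is an average of $m$ independent uniform signs. Set
\begin{equation}\label{eq:Delta}
  \hat w=\Bigl(1-\frac\tau2\Bigr)x_1+\tau\Bigl(1-\frac{x_1}2\Bigr)\zeta,\qquad
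  \Delta=\begin{cases}\tau\eps^2/2+F(\hat w)-F(x_1)&\text{if }\tau\le4,\\ 0&\text{if }\tau>4.\end{cases}
\end{equation}

\begin{lemma}[Per-iteration progress]\label{lem:step}
Let $X=\{\vx\ge0: x_1\le1,\ cx_2+x_3\le2\}$. If $\vx\in X$, then a step of type (a) or (b) gives
$\vx^+\in X$ and $U(\vx^+)\le\max\{0,\,U(\vx)+\Delta\}$.
\end{lemma}

\subsubsection{A bound that does not depend on the step size}

\begin{lemma}[Speed limit]\label{lem:drift}
Let $\vx\in X$ and $\theta=1/(160\eps)$. Every step of type (a) or (b) from $\vx$ satisfies
\[
  \E\exp\bigl(\theta(\Delta-300\,m\eps^4)\bigr)\le1 .
\]
\end{lemma}

This holds for every state and every allowed step size, so adaptivity cannot help.
Theorem~\ref{thm:lower} then follows from a maximal inequality; see Appendix~\ref{app:lowerproof}.

\section{Regularized Dual Averaging}\label{sec:rda}

\subsection{Statement of the results}

Fix a horizon $T$. Write the gradient estimate of step $t$ as $\nabla f(\vx_t)+\vxi_t$, and let
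\[
  r_t=\tau_t+\dots+\tau_{T-1},\qquad S=S_T=r_0 .
\]
Our first result applies to any unbiased estimate.

\begin{theorem}[Last iterate, general schedules]\label{thm:master}
Let Assumption~\ref{as:standing} hold, and suppose that $\E_t\vxi_t=0$ and $\E\|\vxi_t\|^2<\infty$.
For any deterministic step sizes $0<\tau_t\le1/(2\|H\|)$, the last iterate of \eqref{eq:rda} satisfies
\begin{equation}\label{eq:master}
  \E[h(\vx_T)-h^*]\le\frac{D_*^2}{2S}
  +\sum_{t=0}^{T-1}\frac{\tau_t^2}{r_t}\,\E\|\vxi_t\|^2_{(I+r_tH)^{-1}} .
\end{equation}
\end{theorem}

Without the matrix $(I+r_tH)^{-1}$, this is the familiar form of the bound for \eqref{eq:spgd}
\citep{liu2024,condat2026}. The matrix makes early large steps cheap when the noise is aligned with
$H$. To exploit it, let $T\ge10$ and choose
\begin{equation}\label{eq:schedule}
  \t\tau_t=\tau(1-\rho)^t,\qquad\rho=\frac{4\ln T}T .
\end{equation}
Define the effective dimension $d_S=\tr\bigl(H(H+I/S)^{-1}\bigr)\le\rank H$.

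\begin{theorem}[Fast last-iterate convergence]\label{thm:fast}
Let Assumptions~\ref{as:standing} and~\ref{as:ls} hold, and run \eqref{eq:rda} with
\eqref{eq:schedule}. Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] Bounded features: $\|\va_i\|^2\le L$ almost surely, and
  $\tau\le1/(1200L\max\{1,d_S\}\ln T)$.
\item[(ii)] Bounded kurtosis: $\E\ip{\va_i}{\vu}^4\le\kappa\|\vu\|_H^4$ for all $\vu$,
  $\ \tau\le1/(48\kappa\tr(H)\ln T)$, and $T\ge400\kappa d_S\ln^2T$.
\end{enumerate}
Then
\begin{equation}\label{eq:fast}
  \E[h(\vx_T)-h^*]\le\mathcal R_T:=\frac{8D_*^2\ln T}{\tau T}+\frac{256\,\sigma^2d_S\ln^2T}T .
\end{equation}
\end{theorem}

The regularizer enters only through $\vx^*$, and $H$ may be singular. Case (ii) includes Gaussian
features, with $\kappa=3$. Its largest step size gives
$O\bigl((\kappa\tr(H)D_*^2+\sigma^2d_S)\ln^2T/T\bigr)$. For constant $\kappa$, this is up to
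logarithms at least as good as the bound of \citet{bach2013} for averaged SGD with no regularizer. The
order $\sigma^2n/T$ is minimax optimal in dimension $n$ already for $g=0$ \citep{tsybakov2003}.

\subsection{Proof setup}

\subsubsection{One-iteration analysis}

The iterate $\vx_t$ minimizes the $1$-strongly convex function
$\varphi_t(\vx)=\frac12\|\vx-\vy_t\|^2+S_tg(\vx)$. For $t<T$, $\vz\in\dom g$ and
$\vx\in\dom\varphi_t$, define
\begin{equation}\label{eq:K}
  K_t(\vz,\vx)=\ell(\vz;\vx)+\frac{\varphi_t(\vz)-\varphi_t(\vx)}{r_t},
\end{equation}
where
\begin{equation}\label{eq:ell}
  \ell(\vz;\vx)=f(\vx)+\ip{\nabla f(\vx)}{\vz-\vx}+g(\vz)=h(\vz)-\tfrac12\|\vz-\vx\|_H^2 .
\end{equation}
The first form of $\ell$ shows that $K_t$ is strongly convex in $\vz$. The second shows that it is
$1$-strongly concave in $\vx$ for the norm $\|\cdot\|_{H+I/r_t}$. Let $(\vz_t,\vw_t)$ be its saddle
point. Our potential is
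\[
  V_t=\min_{\vz}\max_{\vx}K_t(\vz,\vx)\quad(t<T),\qquad V_T=h(\vx_T).
\]
If we dropped the term $-\frac12\|\vz-\vx\|_H^2$, then $V_t$ would be a Bregman--Moreau envelope of
$h$. This term adds curvature in the maximizing variable, which makes $V_t$ insensitive to noise in
the steep directions of $f$. The next lemma shows that the potential still decreases. Put
\[
  p_t=\tau_t/r_t\in(0,1],\qquad M_t=(H+I/r_t)^{-1}.
\]

\begin{lemma}[Per-iteration descent]\label{lem:descent}
Under the hypotheses of Theorem~\ref{thm:master}, for each $t<T$ there is a square-integrable vector
$\vu_t$, determined by $\vy_t$, such that
\[
  V_{t+1}\le V_t-\frac{p_t}{6r_t}\|\vx_t-\vz_t\|^2+p_t\ip{\vxi_t}{\vz_t-\vu_t}+p_t^2\|\vxi_t\|_{M_t}^2 .
\]
\end{lemma}

The proof takes a convex combination in each variable of $K_t$. The one in $\vz$ is in the manner of
\citet{zamani2023}. The one in $\vx$ cancels the error caused by evaluating the gradient at $\vx_t$.
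Summing the lemma gives Theorem~\ref{thm:master}.

\subsubsection{Variance control}

The noise $\vxi_t$ grows with $\vx_t-\vx^*$, so \eqref{eq:master} is still implicit. For the schedule
\eqref{eq:schedule}, write $M=M_0$ and
\begin{equation}\label{eq:B}
  B=\frac{D_*^2}{2S}+4\rho^2\sum_{t=0}^{T-1}\E\|\vxi_t\|_M^2 .
\end{equation}
We will see that $B$ bounds the expected final gap. It also bounds the size of the iterates.

\begin{lemma}[Dual stability]\label{lem:dual}
Assume the hypotheses of Theorem~\ref{thm:master} and \eqref{eq:schedule}. Then
$\vq_t=\vy_t+S_t\nabla f(\vx^*)-\vx^*$ satisfies $\E\|\vq_t\|_M^2\le6S^2B$ for all $t\le T$.
\end{lemma}

\begin{lemma}[Primal stability]\label{lem:primal}
Under the same hypotheses, $\sum_{t=0}^{T-1}\E\|\vx_t-\vx^*\|^2\le18\,TSB$.
\end{lemma}

In case (i), inserting Lemma~\ref{lem:primal} into \eqref{eq:B} gives an inequality that can be solved
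for $B$. In case (ii), we instead apply Theorem~\ref{thm:master} at all earlier horizons. Both routes
give $B\le\mathcal R_T$.

\subsection{Corollaries for bounded features and for the Lasso}

\begin{corollary}[Explicit rates]\label{cor:rates}
Let Assumptions~\ref{as:standing} and~\ref{as:ls} hold, with $\|\va_i\|^2\le L$. Set $d=\rank H$.
Alternatively, if the $k$th largest eigenvalue of $H$ is at most $Lk^{-\alpha}$ for all $k$ and some
$\alpha>1$, set $d=\frac\alpha{\alpha-1}T^{1/(\alpha+1)}$. Then \eqref{eq:rda} with
\eqref{eq:schedule} and $\tau=1/(1200Ld\ln T)$ satisfies
\[
  \E[h(\vx_T)-h^*]=O\Bigl(\frac{d\,(LD_*^2+\sigma^2)\ln^2T}T\Bigr),
\]
with an absolute constant.
\end{corollary}

On \eqref{eq:hard} we have $d=2$, so the gap is $O(\ln^2T/T)$ uniformly in $\eps$. This completes the
separation from Theorem~\ref{thm:lower}. Under eigenvalue decay, the rate
$\widetilde O(T^{-\alpha/(\alpha+1)})$ does not depend on $n$. Its exponent is the minimax one for
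kernel regression \citep{caponnetto2007}, and here it holds for every $g$.

\begin{corollary}[Sparsity of the last iterate]\label{cor:sparse}
In Theorem~\ref{thm:fast}, let $g=\lambda\|\cdot\|_1$ and $\delta>0$. Among the coordinates $j$ with
$|\nabla_jf(\vx^*)|\le\lambda-\delta$, the expected number that are nonzero in $\vx_T$ is at most
$6(\|H\|+1/S)\,\mathcal R_T/\delta^2$.
\end{corollary}

\section{Conclusions and Perspectives}

On the Lasso with bounded data in a fixed dimension $n\ge3$, the worst-case last-iterate rate of
\eqref{eq:spgd} with step sizes up to $1/L$ is $1/\sqrt T$, up to a logarithm. With the same oracles,
\eqref{eq:rda} attains $\widetilde O(1/T)$ for every convex regularizer. Keeping the part of the
update that the proximal operator removes thus reduces the sample complexity quadratically.

Several questions remain. The lower bound does not cover longer explicit steps, momentum or
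preconditioning. The upper bound is in expectation and needs the horizon, and we do not know whether
its factor $\ln^2T$ is necessary. Its proof uses that $f$ is quadratic, through \eqref{eq:ell}.
Finally, \eqref{eq:rda} calls the proximal operator of the whole regularizer. For the graph-guided
penalties of \citet{vaidyan2026}, it would be valuable to obtain the fast rate with one edge per step.

\appendix

\section{Proofs for Section~\ref{sec:spgd}}\label{app:lower}

\subsection{The objective gap}\label{app:gap}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
At $\vx^*=(0,1,0)$, the residuals $b_i-\ip{\va_i}{\vx^*}$ are $2-\eps$ and $2$. Hence
\[
  -\nabla f(\vx^*)=(1-\eps/2)\va_1+\va_2=(1-\eps/2,\,1,\,1),
\]
which is a subgradient of $\|\cdot\|_1$ at $\vx^*$. So $\vx^*$ is a minimizer, and we may take
$\sigma=2$. Expanding $f$ around $\vx^*$ gives, for $\vx\ge0$,
\begin{align*}
  4(h(\vx)-h^*)&=\bigl(x_1-\eps(1-x_2)\bigr)^2+\bigl(x_3-c(1-x_2)\bigr)^2+2\eps x_1\\
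  &=x_1^2+2\eps x_1x_2+\eps^2(1-x_2)^2+\bigl(x_3-c(1-x_2)\bigr)^2 .
\end{align*}
The first two terms are nonnegative. Also,
$1-x_2+cx_3=(1+c^2)(1-x_2)+c\bigl(x_3-c(1-x_2)\bigr)$. By Cauchy--Schwarz and $c\le1$,
\[
  (1-x_2+cx_3)^2\le(4\eps^{-2}+1)\cdot4(h(\vx)-h^*)\le20\eps^{-2}(h(\vx)-h^*). \qedhere
\]
\end{proof}

\subsection{One iteration}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $\pi=(1+\zeta)/2$ and $P=cx_2+x_3$. Since $\vx\in X$, we have $x_2\le3$, and the residuals
$R_i=b_i-\ip{\va_i}{\vx}$ satisfy
\[
  0<R_1\le2-x_1,\qquad R_2=2+c-P\ge c\ge2\eps .
\]
We first show that $\vx^+\in X$ and that, coordinatewise,
\begin{equation}\label{eq:form}
  \vx^+=\max\bigl\{\mathbf 0,\ \vx+\tau(u_1\va_1+u_2\va_2-\mathbf 1)\bigr\}
  \quad\text{for some }\ 0\le u_1\le\pi(2-x_1),\ \ u_2\ge0 .
\end{equation}

\emph{Steps of type (a).} Take $u_1=\pi R_1$ and $u_2=(1-\pi)R_2$. The vector being thresholded is
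nonnegative, which gives \eqref{eq:form}. Next, $x_1^+\le x_1+\tau(1-x_1)\le1$. Both
$\eps u_1+cu_2$ and $u_2$ are at most $R_2\le3-P$. Thus each of $x_2$ and $x_3$ increases by at most
$\tau(2-P)$, and $P^+\le P+2\tau(2-P)\le2$.

\emph{Steps of type (b).} By optimality, $\vx^+=\prox_{\tau g}(\vx+\tau u\va_i)$ with
$u=b_i-\ip{\va_i}{\vx^+}$. If $u\le0$, monotonicity of soft thresholding would give $\vx^+\le\vx$ and
so $u\ge R_i>0$. Hence $u>0$, and $\vx^+$ has the form in \eqref{eq:form} with $u_i=u$ and the other
coefficient zero. There are three cases.
\begin{itemize}
\item If $u\le1$, no coordinate increases, and $u\le2-x_1$.
\item If $u>1$ and $i=1$, then $x_1\le x_1^+\le2-u<1$. So $u\le2-x_1$, and $x_2$, $x_3$ do not increase.
\item If $u>1$ and $i=2$, then $x_1$ does not increase, and $P^+=2+c-u<2$.
\end{itemize}
In each case $\vx^+\in X$ and \eqref{eq:form} holds.

\emph{The change in $U$.} If $x_2^+=0$, then $U(\vx^+)\le0$. Suppose that $x_2^+>0$, and put
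$w=x_1+\tau(u_1-1)$. Then $\chi(x_1^+)=\chi(w)$, and the bound on $u_1$ says that $w\le\hat w$. By
\eqref{eq:form},
\begin{align*}
  x_2^+-cx_3^+&\le x_2+\tau(\eps u_1+cu_2-1)-c\bigl(x_3+\tau(u_2-1)\bigr)\\
  &=x_2-cx_3+\eps(w-x_1)+\tau\eps^2/2 .
\end{align*}
Therefore $U(\vx^+)\le U(\vx)+\tau\eps^2/2+F(w)-F(x_1)$. Since $F$ is increasing, this proves the
claim for $\tau\le4$. If $\tau>4$, the step has type (b). The sample cannot be $i=1$, because then
$x_2+\tau(\eps u_1-1)\le3-4(1-2\eps)<0$. So $i=2$ and $w=x_1-\tau$. It follows that
$F(w)-F(x_1)\le-\tau\eps/2$ and $U(\vx^+)\le U(\vx)$.
\end{proof}

\subsection{The speed limit}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
We may assume that $0<\tau\le4$, since otherwise $\Delta=0$. Put $s=\tau/\sqrt m$. We claim that
\begin{equation}\label{eq:mean}
  \E\Delta\le300\,m\eps^4-\frac{\eps s^2}{320}.
\end{equation}
Let $\bar w=\E\hat w=(1-\tau/2)x_1$, and let $J=\E\chi(\hat w)-\chi(\bar w)\ge0$. Since $F'\ge\eps/2$,
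\begin{equation}\label{eq:mean0}
  \E\Delta=\frac{\tau\eps^2}2+F(\bar w)-F(x_1)-J\le\frac{\tau\eps^2}2-\frac{\tau\eps x_1}4-J .
\end{equation}

\emph{Case 1: $x_1\ge\max\{4\eps,s/20\}$.} Then $\tau\eps x_1/8$ is at least $\tau\eps^2/2$, and also
at least $\eps s^2/160$. So \eqref{eq:mean0} gives \eqref{eq:mean}.

\emph{Case 2: $\eps\sqrt m>1/30$.} Then $m>1$, so $\tau\le1/2$ and $s^2\le225\eps^2$. Thus
\[
  \frac{\tau\eps^2}2+\frac{\eps s^2}{320}\le\frac{\eps^2}4+\eps^3\le\frac{\eps^2}3\le300\,m\eps^4 .
\]

\emph{Case 3: neither of the above.} Then $x_1\le1/5$. Moreover, $\bar w$ is within $s/20$ of some
point $w_0\in[0,4\eps]$. For $\tau\le2$, this follows from $0\le\bar w\le x_1$. For $\tau>2$, we have
$s=\tau$ and $|\bar w|\le x_1<s/20$.

H\"older's inequality gives $\E|\zeta|\ge(\E\zeta^2)^{3/2}/(\E\zeta^4)^{1/2}\ge1/\sqrt{3m}$. Hence
$\E|\hat w-\bar w|\ge0.9s/\sqrt3\ge s/2$. The variable $\hat w-\bar w$ is symmetric, and
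$u\mapsto\chi(\bar w+u)+\chi(\bar w-u)$ is convex and nondecreasing for $u\ge0$. By Jensen's inequality,
\[
  J\ge\frac{\chi(\bar w+s/2)+\chi(\bar w-s/2)}2-\chi(\bar w)
  =\frac12\int\chi''(z)\max\{0,\ s/2-|z-\bar w|\}\,dz .
\]
On the interval $\bigl(w_0,\,w_0+\min\{4\eps,s/5\}\bigr)$ we have $\chi''=1/16$ and
$|z-\bar w|\le s/4$. Consequently,
\[
  J\ge\min\Bigl\{\frac{\eps s}{32},\ \frac{s^2}{640}\Bigr\}.
\]
Now use $\tau=s\sqrt m$, $\eps\sqrt m\le1/30$ and $s\le4$. We obtain the two bounds
\begin{align*}
  \frac{\tau\eps^2}2+\frac{\eps s^2}{320}&\le\frac{\eps s}{60}+\frac{\eps s}{80}\le\frac{\eps s}{32},\\
  \frac{\tau\eps^2}2+\frac{\eps s^2}{320}&\le\Bigl(80\,m\eps^4+\frac{s^2}{1280}\Bigr)+\frac{s^2}{1280}
  =80\,m\eps^4+\frac{s^2}{640},
\end{align*}
where the second uses Young's inequality. Their common left side is thus at most $80m\eps^4+J$, and
\eqref{eq:mean} follows from \eqref{eq:mean0}.

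Finally, changing one of the $m$ signs changes $\Delta$ by at most $\beta=2\eps\tau/m$. The bounded
differences inequality \citep{mcdiarmid1989} states that
$\E e^{\theta(\Delta-\E\Delta)}\le e^{\theta^2m\beta^2/8}$. For $\theta=1/(160\eps)$, the exponent is
$\theta^2\eps^2s^2/2=\theta\eps s^2/320$. Combining this with \eqref{eq:mean} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lowerproof}

\begin{proof}
The run has at most $T$ steps. Let $\Delta_t$ be the quantity \eqref{eq:Delta} for step $t$, and set
$\Delta_t=m_t=0$ after the run ends. Since $U(\vx_0)=0$, Lemma~\ref{lem:step} and induction give
\[
  \vx_t\in X,\qquad U(\vx_t)\le\max_{0\le k\le t}\ \sum_{j=k}^{t-1}\Delta_j .
\]
Fix $k<T$. By Lemma~\ref{lem:drift}, the process
$\exp\bigl(\theta\sum_{j=k}^{t-1}(\Delta_j-300m_j\eps^4)\bigr)$, $t\ge k$, is a nonnegative
supermartingale that starts at $1$. The probability that it ever reaches $e^{0.48\theta}$ is at most
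$e^{-0.48\theta}=\exp(-3T^{1/4})$. Take a union bound over $k$, using $\ln T\le2T^{1/4}$. With
probability at least $1-\exp(-T^{1/4})$, every iterate then satisfies
\[
  x_2-cx_3\le U(\vx)+\frac\eps2\le0.48+300T\eps^4+\frac\eps2<\frac12 .
\]
The conditions $\vx\ge0$ and $x_2-cx_3\le1/2$ pass to convex combinations. Lemma~\ref{lem:gap} now
gives $h(\vx)-h^*\ge\eps^2/80$.
\end{proof}

\section{Proofs for Section~\ref{sec:rda}}\label{app:upper}

We first record some properties of the saddle point. The function $K_t$ has the form
$A_1(\vz)+\ip{\vz}{H\vx}-A_2(\vx)$, where $A_1$ and $A_2$ are proper, closed and strongly convex. Its
optimality operator is therefore maximal and strongly monotone, and has a unique zero
\citep{bauschke2017}. The vector $\vy_t$ enters only through the linear term
$-\ip{\vy_t}{\vz-\vx}/r_t$. Hence $(\vz_t,\vw_t)$ is a Lipschitz function of $\vy_t$, which is square
integrable by induction.

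Minimizing $K_t(\cdot,\vw_t)$ and using $S_t+r_t=S$ gives the first relation below. Strong concavity
of $K_t(\vz_t,\cdot)$ and $K_t(\vz_t,\vz_t)=h(\vz_t)$ give the second:
\begin{equation}\label{eq:saddle}
  \vz_t=\prox_{Sg}\bigl(\vy_t-r_t\nabla f(\vw_t)\bigr),\qquad
  V_t\ge h(\vz_t)+\tfrac12\|\vz_t-\vw_t\|_H^2 .
\end{equation}
In particular, $V_t\ge h^*$ for all $t\le T$.

\subsection{One iteration}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Write $p=p_t$, $r=r_t$ and $\vz=\vz_t$. For $\vx\in\dom\varphi_t$, define
\[
  Q(\vx)=K_t(\vz,\vx)+p\ip{H(\vx_t-\vx)}{\vz-\vx}-\frac p{2r}\|\vz-\vx\|^2 .
\]
This function is determined by $\vy_t$.

\emph{Step 1: bounding $V_{t+1}$ by $Q$.} Let $\vx=\vw_{t+1}$ if $t<T-1$, and $\vx=\vx_T$ if $t=T-1$.
We claim that
\begin{equation}\label{eq:step1}
  V_{t+1}\le(1-p)\ell(\vz;\vx)+p\,h(\vx)+\frac{\varphi_{t+1}(\vz)-\varphi_{t+1}(\vx)}r
  -\frac p{2r}\|\vz-\vx\|^2 .
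\end{equation}
If $t=T-1$, then $p=1$, and the claim holds because $\vx_T$ minimizes the $1$-strongly convex function
$\varphi_T$. Otherwise, put $\vz'=(1-p)\vz+p\vx$, so that $V_{t+1}\le K_{t+1}(\vz',\vx)$. Convexity of
$\ell(\cdot;\vx)$ and strong convexity of $\varphi_{t+1}$ give
\begin{align*}
  \ell(\vz';\vx)&\le(1-p)\ell(\vz;\vx)+p\,h(\vx),\\
  \varphi_{t+1}(\vz')-\varphi_{t+1}(\vx)&\le(1-p)\Bigl[\varphi_{t+1}(\vz)-\varphi_{t+1}(\vx)
  -\frac p2\|\vz-\vx\|^2\Bigr].
\end{align*}
Since $r_{t+1}=(1-p)r$, this proves \eqref{eq:step1}.

Up to an additive constant,
$\varphi_{t+1}=\varphi_t+\tau_t\bigl(g+\ip{\nabla f(\vx_t)+\vxi_t}{\cdot}\bigr)$. Moreover, by
\eqref{eq:ell},
\[
  g(\vz)-g(\vx)+\ip{\nabla f(\vx_t)}{\vz-\vx}=\ell(\vz;\vx)-h(\vx)+\ip{H(\vx_t-\vx)}{\vz-\vx}.
\]
Substituting both identities into \eqref{eq:step1} yields
\begin{equation}\label{eq:VQ}
  V_{t+1}\le Q(\vx)+p\ip{\vxi_t}{\vz-\vx}.
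\end{equation}

\emph{Step 2: bounding $Q$ by $V_t$.} Let $\vx\in\dom\varphi_t$ be arbitrary, and put
$\vx'=(1-p)\vx+p\vx_t$. The second form of $\ell$ in \eqref{eq:ell} gives
\[
  K_t(\vz,\vx')=K_t(\vz,\vx)+p\ip{H(\vx_t-\vx)}{\vz-\vx}-\frac{p^2}2\|\vx_t-\vx\|_H^2
  +\frac{\varphi_t(\vx)-\varphi_t(\vx')}r .
\]
Because $\vx_t$ minimizes $\varphi_t$,
\[
  \varphi_t(\vx)-\varphi_t(\vx')\ge p\bigl(\varphi_t(\vx)-\varphi_t(\vx_t)\bigr)\ge\frac p2\|\vx_t-\vx\|^2 .
\]
The step size condition says that $pH\preceq I/(2r)$. Since $K_t(\vz,\vx')\le V_t$, we conclude that
\begin{equation}\label{eq:QV}
  Q(\vx)\le V_t-\frac p{4r}\|\vx_t-\vx\|^2-\frac p{2r}\|\vz-\vx\|^2\le V_t-\frac p{6r}\|\vx_t-\vz\|^2 .
\end{equation}

\emph{Step 3: the noise.} By its definition, $-Q(\vx)-\frac12\ip{\vx}{A\vx}$ is convex for
\[
  A=(1-2p)H+\frac{1+p}r\,I .
\]
We have $A\succeq\frac12(H+I/r)$. This is clear for $p\le1/4$. For $p>1/4$, it follows from
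\[
  \Bigl(2p-\frac12\Bigr)H\preceq\Bigl(1-\frac1{4p}\Bigr)\frac Ir\preceq\frac pr\,I .
\]
So $Q$ has a unique maximizer $\vu_t$, and $Q(\vx)\le Q(\vu_t)-\frac14\|\vx-\vu_t\|^2_{H+I/r}$. As a
function of $\vx$, $Q$ is a fixed strongly concave function plus an affine function whose slope is
Lipschitz in $\vy_t$. Thus $\vu_t$ is square integrable. Young's inequality gives
\[
  p\ip{\vxi_t}{\vu_t-\vx}\le\tfrac14\|\vx-\vu_t\|^2_{H+I/r}+p^2\|\vxi_t\|_{M_t}^2 .
\]
Hence \eqref{eq:VQ} implies $V_{t+1}\le Q(\vu_t)+p\ip{\vxi_t}{\vz-\vu_t}+p^2\|\vxi_t\|^2_{M_t}$. It
remains to apply \eqref{eq:QV} at $\vu_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:master}}

\begin{proof}
Since $\varphi_0=\frac12\|\cdot-\vx_0\|^2\ge0$, we have
$V_0\le\max_{\vx}K_0(\vx^*,\vx)\le h^*+D_*^2/(2S)$. The inner product in Lemma~\ref{lem:descent} has
mean zero. Summing that lemma therefore gives, for every $k\le T$,
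\begin{equation}\label{eq:sum}
  \E[V_k-h^*]+\sum_{t<k}\frac{p_t}{6r_t}\E\|\vx_t-\vz_t\|^2
  \le\frac{D_*^2}{2S}+\sum_{t<k}p_t^2\,\E\|\vxi_t\|_{M_t}^2 .
\end{equation}
Take $k=T$, and note that $p_t^2M_t=(\tau_t^2/r_t)(I+r_tH)^{-1}$.
\end{proof}

\subsection{Technical lemmas needed for Theorem~\ref{thm:fast}}

\begin{lemma}[The geometric schedule]\label{lem:schedule}
Assume the hypotheses of Theorem~\ref{thm:master} and \eqref{eq:schedule}. Then
$\tau/(2\rho)\le S\le\tau/\rho$, and
\[
  \E[V_t-h^*]\le B\quad(t\le T),\qquad\sum_{t<T}\E\|\vx_t-\vz_t\|^2\le TSB .
\]
\end{lemma}

\begin{proof}
For $T\ge10$, we have $0<\rho<1$ and $(1-\rho)^{T/2}\le T^{-2}$. Also,
$p_t=\rho/(1-(1-\rho)^{T-t})$. Thus $p_t\ge\rho$ for all $t$, and $p_t\le2\rho$ for $t\le T/2$. Taking
$t=0$ gives the bounds on $S$.

Next, $p_t^2M_t\preceq4\rho^2M$ for every $t$. For $t\le T/2$, this follows from $M_t\preceq M$. For
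$t>T/2$, note that $H+I/S\preceq(2/\tau)I$, so that
\[
  p_t^2M_t\preceq p_t^2r_tI\preceq\tau_tI\preceq\tau T^{-2}I\preceq2T^{-2}M\preceq4\rho^2M .
\]
The right side of \eqref{eq:sum} is therefore at most $B$. Both terms on its left are nonnegative, and
$6r_t/p_t\le6S/\rho\le TS$. This proves the two claims.
\end{proof}

From here on, write $\ve_t=\vx_t-\vx^*$.

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
We have $\vq_0=\ve_0$ and $\vq_{t+1}=\vq_t-\tau_tH\ve_t-\tau_t\vxi_t$. Firm nonexpansiveness of
$\prox_{S_tg}$ and \eqref{eq:growth} give $\ip{\vq_t}{\ve_t}\ge\|\ve_t\|^2$. Using $MH=I-M/S$,
$M\preceq SI$ and $HMH\preceq H$, we get
\begin{align*}
  \|\vq_t-\tau_tH\ve_t\|_M^2
  &=\|\vq_t\|_M^2-2\tau_t\ip{\vq_t}{\ve_t}+\frac{2\tau_t}S\ip{\vq_t}{M\ve_t}+\tau_t^2\|H\ve_t\|_M^2\\
  &\le\Bigl(1+\frac{\tau_t}S\Bigr)\|\vq_t\|_M^2+\tau_t\bigl(-2+1+\tau_t\|H\|\bigr)\|\ve_t\|^2 .
\end{align*}
The last term is nonpositive. Since $\E_t\vxi_t=0$, it follows that
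\[
  \E\|\vq_{t+1}\|_M^2\le(1+\tau_t/S)\,\E\|\vq_t\|_M^2+\tau_t^2\,\E\|\vxi_t\|_M^2 .
\]
Now $\prod_t(1+\tau_t/S)\le3$ and $\tau_t\le2\rho S$. Hence
$\E\|\vq_t\|_M^2\le3\bigl(SD_*^2+4\rho^2S^2\sum_{k<T}\E\|\vxi_k\|_M^2\bigr)\le6S^2B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:primal}]
Let $\vv=\vz_t-\vx^*$. Firm nonexpansiveness of $\prox_{Sg}$, with \eqref{eq:saddle} and
\eqref{eq:growth}, gives
\[
  \|\vv\|^2\le\ip{\vq_t}{\vv}-r_t\ip{H(\vw_t-\vx^*)}{\vv}.
\]
We bound the two inner products using Young's inequality and the same two displays:
\begin{align*}
  \ip{\vq_t}{\vv}&\le\frac{\|\vq_t\|_M^2}{2S}+\frac S2\|\vv\|_H^2+\frac12\|\vv\|^2
  \le\frac{\|\vq_t\|_M^2}{2S}+S\bigl(h(\vz_t)-h^*\bigr)+\frac12\|\vv\|^2,\\
  -\ip{H(\vw_t-\vx^*)}{\vv}&=\ip{H(\vz_t-\vw_t)}{\vv}-\|\vv\|_H^2
  \le\tfrac14\|\vz_t-\vw_t\|_H^2\le V_t-h(\vz_t).
\end{align*}
Since $r_t\le S$, we obtain $\|\vv\|^2\le\|\vq_t\|_M^2/S+2S(V_t-h^*)$. By Lemmas~\ref{lem:dual}
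and~\ref{lem:schedule}, $\E\|\vz_t-\vx^*\|^2\le8SB$. Therefore
\[
  \sum_{t<T}\E\|\ve_t\|^2\le2\sum_{t<T}\E\|\vx_t-\vz_t\|^2+2\sum_{t<T}\E\|\vz_t-\vx^*\|^2\le18\,TSB .
  \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}

\begin{proof}
In both cases $\tau\le1/(2\|H\|)$, because $\|H\|\le L$ in (i) and $\kappa\ge1$ in (ii). We have
$\nabla f_i(\vx_t)=\nabla f_i(\vx^*)+\ip{\va_i}{\ve_t}\va_i$. A variance is at most the corresponding
second moment, so Assumption~\ref{as:ls} gives, for every deterministic $A\succeq0$,
\begin{equation}\label{eq:noise}
  \E_t\|\vxi_t\|_A^2\le2\sigma^2\tr(AH)+2\,\E_t\bigl[\ip{\va_{i_t}}{\ve_t}^2\|\va_{i_t}\|_A^2\bigr].
\end{equation}
In case (i), the last expectation is at most $L\tr(AH)\|\ve_t\|^2$. In case (ii), it is at most
$\kappa\tr(AH)\|\ve_t\|_H^2$, by Cauchy--Schwarz in an eigenbasis of $A$. By induction, all $\vxi_t$
are square integrable. Thus the preceding lemmas apply, $B$ is finite, and $\E[h(\vx_T)-h^*]\le B$. We
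show that $B\le\mathcal R_T$, using
\[
  \frac1S\le\frac{8\ln T}{\tau T},\qquad 16\rho^2T=\frac{256\ln^2T}T .
\]

\emph{Case (i).} Apply \eqref{eq:noise} with $A=M$, and then Lemma~\ref{lem:primal}:
\[
  B\le\frac{D_*^2}{2S}+8\rho^2T\sigma^2d_S+144\rho^2TSLd_S\,B .
\]
Since $\rho S\le\tau$, the coefficient of $B$ on the right is at most $576\,\tau Ld_S\ln T\le1/2$.
Hence $B\le D_*^2/S+16\rho^2T\sigma^2d_S\le\mathcal R_T$.

\emph{Case (ii).} Let $N=\sum_{t<T}(\sigma^2+\kappa\E\|\ve_t\|_H^2)$. By \eqref{eq:noise},
$\sum_{t<T}\E\|\vxi_t\|_A^2\le2\tr(AH)N$. The inequality $(1-\rho)^j\le1/(1+j\rho)$ implies that, for
$k<t$,
\[
  \frac{\tau_k}{\tau_k+\dots+\tau_{t-1}}=\frac\rho{1-(1-\rho)^{t-k}}\le\rho+\frac1{t-k}.
\]
Apply Theorem~\ref{thm:master} with horizon $t\ge1$, and bound its damping matrices by $I$. With
\eqref{eq:growth}, this gives
\[
  \E\|\ve_t\|_H^2\le\frac{D_*^2}\tau\Bigl(\rho+\frac1t\Bigr)
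  +2\tau\sum_{k<t}\Bigl(\rho+\frac1{t-k}\Bigr)\E\|\vxi_k\|^2 .
\]
Also, $\|\ve_0\|_H^2\le D_*^2/(2\tau)$ and $\frac12+\sum_{j=1}^T(\rho+1/j)\le6\ln T$. Summing over $t$
yields
\[
  N\le T\sigma^2+\frac{6\kappa D_*^2\ln T}\tau+24\,\tau\kappa\tr(H)\ln T\cdot N .
\]
The last coefficient is at most $1/2$, so $N\le2T\sigma^2+12\kappa D_*^2\ln T/\tau$. Finally,
\[
  B\le\frac{D_*^2}{2S}+8\rho^2d_SN
  \le\Bigl(4+\frac{1536\,\kappa d_S\ln^2T}T\Bigr)\frac{D_*^2\ln T}{\tau T}+\frac{256\,\sigma^2d_S\ln^2T}T .
\]
This is at most $\mathcal R_T$, because $T\ge400\kappa d_S\ln^2T$.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Since $d\ge1$, it suffices to check that $d_S\le d$ and apply Theorem~\ref{thm:fast}(i). This is clear
for $d=\rank H$. Under eigenvalue decay, $LS\le L\tau T\le T^{\alpha/(\alpha+1)}$, and so
\[
  d_S\le\sum_{k\ge1}\min\{1,LSk^{-\alpha}\}\le\int_0^\infty\min\{1,LSu^{-\alpha}\}\,du
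  =\frac\alpha{\alpha-1}(LS)^{1/\alpha}\le d . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
If $|\nabla_jf(\vx^*)|\le\lambda-\delta$, then $x_j^*=0$. If the $j$th coordinate of $\vx_T$ is nonzero,
then that of $\vy_T$ exceeds $S\lambda$ in absolute value. So the $j$th coordinate of $\vq_T$ exceeds
$S\delta$ in absolute value. The number of such coordinates is at most
\[
  \frac{\|\vq_T\|^2}{S^2\delta^2}\le\frac{(\|H\|+1/S)\,\|\vq_T\|_M^2}{S^2\delta^2}.
\]
Take expectations, and use Lemma~\ref{lem:dual} with $B\le\mathcal R_T$.
\end{proof}

\end{document}
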